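\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\spn}{\operatorname{sp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title[Finite window policies under Wasserstein contraction]{Exponential Near Optimality of Finite Window Policies in POMDPs under Wasserstein Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A partially observable Markov decision process (POMDP) is often controlled by a policy that reads only the last $N$ steps of the history. Demirci, Kara and Y\"uksel bounded the loss of such a policy by a Wasserstein filter stability term. They obtained exponential decay in $N$ when the transition kernel contracts strongly, or mixes, in total variation. We prove exponential decay with no total variation condition on the kernel. It suffices that the kernel contracts in Wasserstein distance, at any rate, and that the channel is Lipschitz with a positive Dobrushin coefficient. This follows from a theorem under a general coupling condition, whose explicit exponent is optimal up to a logarithmic factor among all window policies. For positive channels we reduce the horizon dependence from $(1-\beta)^{-2}$ to $(1-\beta)^{-1}$, cover the average cost, and characterize uniform filter stability of locally contractive models. For finite systems driven by noise with infinite memory, we replace a recent bound $e^{-\Omega(\sqrt N)}$ by $e^{-\Omega(N)}$.
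\end{abstract}

\maketitle

\section{Introduction}

An optimal controller of a partially observed system may need its whole past. This paper asks how much is lost by keeping only the recent past, for systems whose state forgets its initial value in distance but not necessarily in total variation.

The hidden state $X_t$ lies in a standard Borel space $\X$ with a metric $d\le D$, where $0<D<\infty$. The metric is either complete and separable, generating the Borel sets, or the discrete metric $1_{\{x\ne x'\}}$. The observation set $\Y$ and the action set $\U$ are finite. For a prior $z_0^-$, a transition kernel $\T$ and a channel $Q$, the system evolves by
\[
X_0\sim z_0^-,\qquad Y_t\sim Q(\cdot|X_t),\qquad X_{t+1}\sim\T(\cdot|X_t,U_t).
\]
An admissible policy $\gamma$ selects $U_t=\gamma_t(I_t)$, where $I_t=(Y_{[0,t]},U_{[0,t-1]})$. The window at time $t\ge N$ is $I_t^N=(Y_{[t-N,t]},U_{[t-N,t-1]})$.

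Let $c:\X\times\U\to\mathbb R$ be bounded and Borel, and let $\beta\in(0,1)$. As in \cite{DKY,KY23}, an arbitrary policy acts until the first window is full, and costs are counted from then on:
\[
J_\beta(I_N,\gamma)=E^\gamma\Big[\sum_{t\ge N}\beta^{t-N}c(X_t,U_t)\,\Big|\,I_N\Big],\qquad
J^*_\beta(I_N)=\inf_\gamma J_\beta(I_N,\gamma).
\]
The \emph{loss} of $\gamma$ is $\mathcal E(\gamma)=E[J_\beta(I_N,\gamma)-J_\beta^*(I_N)]$. We first review what is known about the loss of window policies and then describe our results.

\section{Literature Review and Contributions}

Kara and Y\"uksel \cite{KY22,KY23} related the loss of window policies to filter stability. The policy $\phi^N$ of \cite{KY23}, recalled in Section~\ref{s:window}, is optimal for a finite model in which the belief at the start of each window is replaced by a fixed measure. Demirci, Kara and Y\"uksel \cite[Theorem 2]{DKY} assumed that $c$ is $K_1$-Lipschitz and that
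\begin{equation}\label{tvlip}
\|\T(\cdot|x,u)-\T(\cdot|x',u)\|_{TV}\le\alpha\, d(x,x').
\end{equation}
With $\bar L^N_t$ the expected Wasserstein filter error defined in \eqref{Lbar}, they proved
\begin{equation}\label{old}
\mathcal E(\phi^N)\le 2\Big(K_1+\frac{\alpha\beta\|c\|_\infty}{1-\beta}\Big)\sum_{t\ge0}\beta^t\bar L^N_t.
\end{equation}
On compact spaces they bounded $\bar L_t^N$ by a multiple of $(\alpha D(2-\delta(Q))/2)^N$, where $\delta$ is the Dobrushin coefficient. This parallels the total variation estimate of \cite{MY}. The resulting loss is $(1-\beta)^{-2}$ times a term that decays exponentially if $\alpha D(2-\delta(Q))<2$.\footnote{Corollaries 2 and 3 of \cite{DKY} are printed without the factor $(1-\beta)^{-2}$ that this substitution produces.} Following \cite{LGO}, they also obtained exponential bounds for mixing kernels and positive channels.

Both conditions force the transition laws from any two states to overlap. Condition \eqref{tvlip} alone already excludes a stable linear system with discrete noise. Other finite memory guarantees use observability of a finite state space \cite{GMR}, or contraction of the filter, either assumed or derived from minorization \cite{HZ,JK}. For noise with exponentially decaying infinite memory, Leon and Kara \cite{LK} obtain a loss $e^{-\Omega(\sqrt N)}$ under a smallness condition. A contraction approach to the average cost is developed in \cite{DKYavg}.

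For uncontrolled models, Tong and van Handel \cite[Theorem 4.14]{TvH} prove weak filter stability from an asymptotic coupling and nondegenerate observations, without a rate. Exponential rates are known under additional structure, such as linear signals with log-concave likelihoods \cite{Wh} and factors of H\"older Gibbs measures \cite{Pi}.

Our hypothesis adapts the asymptotic couplings of \cite{HMS,TvH} to feedback control. Our proof propagates a test function backward and tracks its variance, an idea developed for filters in \cite{KM,KMM,Me}. The new steps are a Poincar\'e inequality with memory, derived from the coupling, and an argument that turns it into a bound for mutually singular priors.

\medskip
{\bf Contributions.}
\begin{itemize}
\item[(i)] [Exponential Bounds without Total Variation Mixing] Theorem~\ref{t:main} bounds $\mathcal E(\phi^N)$ by an explicit exponential, uniformly over priors. It covers every model for which the conditions of \cite{DKY} give decay. It also covers every Wasserstein contractive kernel with a Lipschitz channel satisfying $\delta(Q)>0$, with no relation required between the constants (Corollary~\ref{c:suff}). For finite systems it gives an exponential rate in the setting of \cite{LK} (Example~\ref{e:noise}).
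\item[(ii)] [Sharpness] In terms of the constants of our hypothesis, no window policy can improve the exponent by more than a logarithmic factor (Theorem~\ref{t:lower}).
\item[(iii)] [Linear Dependence on the Horizon] For positive channels the loss is $O(\rho^N/(1-\beta))$, and the average cost loss is $O(\rho^N)$ (Theorem~\ref{t:horizon}). The discounted bound can fail without positivity.
\item[(iv)] [An Exact Criterion] For compact models with \eqref{tvlip}, any $\alpha$, and a positive channel, we give a necessary and sufficient condition for the stability term to vanish uniformly over priors. It then vanishes exponentially (Theorem~\ref{t:iff}).
\end{itemize}

\section{Notation and Preliminaries}

\subsection{Belief updates}
Write $\T_u=\T(\cdot|\cdot,u)$ and $\X_y=\{x:Q(y|x)>0\}$, and discard the symbols $y$ with $\X_y$ empty. Let $B(z,y)$ be the normalization of the measure $Q(y|x)z(dx)$. If this measure is zero, let $B(z,y)$ be any fixed probability measure on $\X_y$. Put
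\begin{gather*}
F(z,u,y)=B(z\T_u,y),\qquad P(y|z,u)=\int Q(y|x)\,(z\T_u)(dx),\\
\tilde c(z,u)=\int c(x,u)\,z(dx).
\end{gather*}
In all cases $F(z,u,y)$ is carried by $\X_y$, and
\begin{equation}\label{bayes}
P(y|z,u)\,F(z,u,y)(dx)=Q(y|x)\,(z\T_u)(dx).
\end{equation}
The conditional law $z_t$ of $X_t$ given $I_t$ satisfies $z_0=B(z_0^-,Y_0)$ and $z_{t+1}=F(z_t,U_t,Y_{t+1})$.

\subsection{The finite window model}\label{s:window}
Fix a probability measure $z^*$. For a window $I=(y_{[0,N]},u_{[0,N-1]})$, let $\psi(I)$ be obtained from $B(z^*,y_0)$ by applying $F$ along $I$. Let $I\cdot(u,y)$ be the window obtained by appending $(u,y)$ and deleting the oldest observation and action. The finite model of \cite{DKY,KY23} has the optimality equation
\begin{equation}\label{bell}
J^N_\beta(I)=\min_{u}\Big\{\tilde c(\psi(I),u)+\beta\sum_yP(y|\psi(I),u)\,J^N_\beta(I\cdot(u,y))\Big\}.
\end{equation}
We write $\phi^N$ for any minimizing selector, and also for the policy $U_t=\phi^N(I^N_t)$.

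\subsection{Distances between probability measures}
Let $W_1(\mu,\nu)$ be the supremum of $\mu(f)-\nu(f)$ over Borel $1$-Lipschitz functions $f$. Total variation is normalized so that singular probability measures are at distance $2$. The Dobrushin coefficient of a kernel $K$ is $\delta(K)=1-\frac12\sup_{x,x'}\|K(\cdot|x)-K(\cdot|x')\|_{TV}$. We write $\spn(v)=\max v-\min v$. The filter stability terms are
\begin{equation}\label{Lbar}
\bar L^N_t=\sup_\gamma E^\gamma\big[W_1\big(z_{t+N},\psi(I^N_{t+N})\big)\big],\qquad
\bar L^N=\sup_{t,\,z_0^-,\,z^*}\bar L^N_t ,
\end{equation}
where $\gamma$ ranges over all admissible policies.

\subsection{Plans and couplings}\label{s:plans}
A \emph{plan} is a map $\pi$ from finite words over $\Y$ to $\U$. Given a plan, $P_\mu$ denotes the law of the system with $X_0\sim\mu$ and $U_n=\pi(H_n)$, where $H_n=(Y_1,\dots,Y_n)$. Define $\mu_\emptyset=\mu$ and $\mu_{hy}=F(\mu_h,\pi(h),y)$. Under $P_\mu$, the conditional law of $X_n$ given $H_n$ is $\mu_{H_n}$. The continuation of an admissible policy after a given history is a plan.

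A \emph{Markov coupling} is a Borel kernel $\mathsf K(\cdot|x,x',u)$ on $(\X\times\Y)^2$ whose marginals are the laws of $(X_1,Y_1)$ from $(x,u)$ and from $(x',u)$. Given $\mathsf K$ and a plan, we run two copies of the system, each applying the plan to its own observations. They move according to $\mathsf K$ up to the time
\[
\zeta=\inf\{n\ge1:Y_n\ne Y_n'\},
\]
and independently afterwards. Let $(\mathcal G_n)$ be their joint filtration. Conditionally on $\mathcal G_n$, each copy takes its next step according to the original model.

\section{Main Results}

\subsection{Exponential bounds on the value error and the performance loss}

The first assumption says that, with probability at least $p$, two states that can produce the same observation go on producing the same observations and approach each other.

\begin{assumption}\label{a:couple}
There are a Markov coupling and constants $A\ge1$, $\theta\in[0,1)$, $p\in(0,1]$ such that for every plan, every $y$, all initial states $x,x'\in\X_y$ and all $n\ge0$:
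\begin{enumerate}[label=(\roman*)]
\item $E[d(X_n,X_n');\ \zeta>n]\le AD\theta^n$;
\item $P(n<\zeta<\infty)\le A\theta^n$;
\item $P(\zeta=\infty)\ge p$.
\end{enumerate}
\end{assumption}

The assumption does not involve beliefs, and the two states need never meet. We set
\begin{equation}\label{rho}
m=\Big\lceil\frac{4+\log(A/p)}{1-\theta}\Big\rceil,\qquad \rho=\exp\Big(-\frac{p}{28m}\Big).
\end{equation}

\begin{assumption}\label{a:lip}
For every $u$, the function $c(\cdot,u)$ is $K_1$-Lipschitz, and
\[
\tfrac12\|P(\cdot|\delta_x,u)-P(\cdot|\delta_{x'},u)\|_{TV}\le K_2\,d(x,x')\qquad\text{for all $y$ and }x,x'\in\X_y.
\]
\end{assumption}

Condition \eqref{tvlip} implies the last inequality with $K_2=\alpha/2$.

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:couple} and~\ref{a:lip}, for all $N$, $\beta$, $z_0^-$, $z^*$ and every policy used in the first $N$ steps,
\[
\mathcal E(\phi^N)\le\frac{8K_1D}{p(1-\beta)}\Big(1+\frac{\beta K_2D}{1-\beta}\Big)\rho^N.
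\]
The value error $E|J^N_\beta(I^N_N)-J^*_\beta(I_N)|$ is at most half of the right side.
\end{theorem}

The proof combines the filter estimate of Section~\ref{s:filter} with the following version of the argument in \cite{DKY,KY23}.

\begin{lemma}\label{l:transfer}
Under Assumption~\ref{a:lip}, let $\kappa=K_1+\beta K_2\spn(J^N_\beta)$. Then the value error is at most $\kappa\sum_t\beta^t\bar L^N_t$, and $\mathcal E(\phi^N)\le2\kappa\sum_t\beta^t\bar L^N_t$.
\end{lemma}

\begin{proof}
For $v:\Y\to\mathbb R$, the function $x\mapsto\sum_{y'}v(y')P(y'|\delta_x,u)$ is $K_2\spn(v)$-Lipschitz on $\X_y$. Its restriction to $\X_y$ has a Borel extension to $\X$ with the same constant: use McShane's formula, or extend by one of its values if $d$ is discrete. Hence, for $z,z'$ carried by $\X_y$,
\begin{equation}\label{pred}
\Big|\sum_{y'}v(y')\big(P(y'|z,u)-P(y'|z',u)\big)\Big|\le K_2\spn(v)\,W_1(z,z').
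\end{equation}
Also $|\tilde c(z,u)-\tilde c(z',u)|\le K_1W_1(z,z')$.

Put $w_t=W_1(z_t,\psi(I_t^N))$. Both measures are carried by $\X_{Y_t}$. By \eqref{bell} and \eqref{pred}, the residual
\begin{equation}\label{resid}
E\big[c(X_t,U_t)+\beta J_\beta^N(I^N_{t+1})\,\big|\,I_t\big]-J^N_\beta(I^N_t)
\end{equation}
is at least $-\kappa w_t$ under every policy, and at most $\kappa w_t$ under $\phi^N$. Summing with weights $\beta^{t-N}$ and writing $\Sigma=\sum_{t\ge N}\beta^{t-N}w_t$, we get
\begin{align*}
J_\beta^N(I_N^N)-J_\beta(I_N,\gamma)&\le\kappa E^\gamma[\Sigma\,|\,I_N],\\
J_\beta(I_N,\phi^N)-J_\beta^N(I^N_N)&\le\kappa E^{\phi^N}[\Sigma\,|\,I_N].
\end{align*}
Since $I_N$ takes finitely many values, continuations chosen separately for each value form one admissible policy. Under any such policy, $E\Sigma\le\sum_t\beta^t\bar L^N_t$. To bound the loss, add the two inequalities with $\gamma$ arbitrarily close to optimal. To bound the value error, use the first inequality where $J^N_\beta\ge J^*_\beta$ and the second elsewhere.
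\end{proof}

With $K_2=\alpha/2$ and $\spn(J^N_\beta)\le2\|c\|_\infty/(1-\beta)$, the lemma gives back \eqref{old}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Comparing \eqref{bell} at two windows gives $\spn(J^N_\beta)\le K_1D+\beta\spn(J^N_\beta)$. So $\spn(J_\beta^N)\le K_1D/(1-\beta)$. Theorem~\ref{t:filter} below gives $\bar L^N_t\le(4D/p)\rho^N$. Substitute both bounds into Lemma~\ref{l:transfer}.
\end{proof}

\subsection{Linear dependence on the horizon and the average cost}

\begin{theorem}\label{t:horizon}
Let Assumptions~\ref{a:couple} and~\ref{a:lip} hold, and let $Q(y|x)\ge q>0$ for all $x,y$. Let $n_0$ be the least integer with $16(1+K_2D)\rho^{n_0}\le p(1-\rho)$, and put
\[
C=\frac{8K_1D}{p}\Big(1+K_2D\,(1+2n_0q^{-n_0})\Big).
\]
\begin{enumerate}[label=(\alph*)]
\item For all $N$ and $\beta$, we have $\mathcal E(\phi^N)\le C\rho^N/(1-\beta)$.
\item Let $\phi$ be a selector that attains the minimum in \eqref{bell} along a sequence $\beta\uparrow1$; one exists by finiteness. From every prior, the upper limit of its expected average cost exceeds the lower limit for any admissible policy by at most $C\rho^N$.
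\end{enumerate}
\end{theorem}

The proof rests on a span bound for the finite model. This needs care, because the finite model does not generate observations from the true law, and the filter estimate is an expectation under the true law.

\begin{lemma}\label{l:span}
Under the hypotheses of Theorem~\ref{t:horizon}, $\spn(J^N_\beta)\le K_1D(1+2n_0q^{-n_0})$ for all $N$ and $\beta$.
\end{lemma}

\begin{proof}
Let $S=\spn(J_\beta^N)=J^N_\beta(I)-J^N_\beta(I')$. Starting from $I_\emptyset=I$ and $I'_\emptyset=I'$, define
\[
\pi(h)=\phi^N(I_h'),\qquad I_{hy}=I_h\cdot(\pi(h),y),\qquad I'_{hy}=I'_h\cdot(\pi(h),y).
\]
Put $b_h=\psi(I_h)$, $b_h'=\psi(I_h')$ and $\Delta_h=(J^N_\beta(I_h)-J^N_\beta(I_h'))^+$. Then $\Delta_\emptyset=S$, and $\Delta_h=0$ for $|h|>N$. Write $u=\pi(h)$. Whenever $0\le r(y)\le\min\{P(y|b_h,u),P(y|b_h',u)\}$, equation \eqref{bell} gives
\begin{equation}\label{delta}
\Delta_h\le K_1W_1(b_h,b_h')+\sum_yr(y)\Delta_{hy}+\Big(1-\sum_yr(y)\Big)S.
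\end{equation}

Run the true system under $\pi$ from an arbitrary $\mu$. Put
\[
\bar\Delta_j=E_\mu\Delta_{H_j},\qquad e_h=W_1(\mu_h,b_h)+W_1(\mu_h,b_h').
\]
For $j\le N$, let $\nu^j$ be the belief computed from $z^*$ along the last $N+1-j$ observations of $I$ and the actions between them. It does not depend on $h$, and $b_h=(\nu^j)_h$ for all $h$ of length $j$. The same holds for $I'$. Since $\X_y=\X$ for all $y$, Theorem~\ref{t:filter} gives $E_\mu e_{H_j}\le(8D/p)\rho^j$ for $j\le N$.

For $n_0\le|h|\le N$, let $r$ be the minimum of the three laws $P(\cdot|\mu_h,u)$, $P(\cdot|b_h,u)$ and $P(\cdot|b'_h,u)$. By \eqref{pred}, $1-\sum_yr(y)\le K_2e_h$. Averaging \eqref{delta} and summing over these lengths yields
\[
\bar\Delta_{n_0}\le(K_1+K_2S)\frac{8D\rho^{n_0}}{p(1-\rho)}\le\frac{K_1D+S}{2}.
\]
This also holds if $n_0>N$, because then $\bar\Delta_{n_0}=0$.

For $|h|<n_0$, take $r=qP(\cdot|\mu_h,u)$, which is allowed because $P(y|z,u)\ge q$ for every $z$. This gives $\bar\Delta_j\le K_1D+q\bar\Delta_{j+1}+(1-q)S$. Therefore
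\[
S\le n_0K_1D+(1-q^{n_0})S+q^{n_0}(K_1D+S)/2,
\]
which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:horizon}]
Part (a) follows from Lemmas~\ref{l:transfer} and~\ref{l:span} and Theorem~\ref{t:filter}.

For (b), use Lemma~\ref{l:span} to pass to a subsequence along which $J^N_\beta-\min J^N_\beta\to v$ and $(1-\beta)\min J^N_\beta\to g$. Then $v$ satisfies the same span bound, and
\[
g+v(I)=\min_u\Big\{\tilde c(\psi(I),u)+\sum_yP(y|\psi(I),u)\,v(I\cdot(u,y))\Big\},
\]
with the minimum attained by $\phi$. As for \eqref{resid}, the quantity $E[c(X_t,U_t)+v(I^N_{t+1})-v(I^N_t)]-g$ is at least $-C\rho^N/2$ under every policy and at most $C\rho^N/2$ under $\phi$. Average over $t$. The terms in $v$ telescope, and (b) follows.
\end{proof}

\section{Upper Bounds for the Filter Stability Term}\label{s:filter}

\subsection{Exponential stability in Wasserstein distance}

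\begin{theorem}\label{t:filter}
Under Assumption~\ref{a:couple}, for every plan, every $y_0$, all probability measures $\mu,\nu$ carried by $\X_{y_0}$ and all $N\ge0$,
\[
E_\mu\big[W_1(\mu_{H_N},\nu_{H_N})\big]\le\frac{4D}{p}\rho^N.
\]
In particular, $\bar L^N\le(4D/p)\rho^N$.
\end{theorem}

We prepare the proof with two lemmas. Rescale the metric so that $D=1$. From \eqref{rho} and $\theta\le e^{-(1-\theta)}$,
\begin{equation}\label{tail}
A\theta^n\le p\,e^{-4n/m}\qquad\text{for } n\ge m.
\end{equation}

Fix $\pi$, $\nu$ and $N$. For each word $h$ of length $N$, let $g_h$ be any Borel $1$-Lipschitz function with $\nu_h(g_h)=0$. For shorter words define
\begin{equation}\label{back}
g_h(x)=\sum_y\int g_{hy}(x_1)\,Q(y|x_1)\,\T(dx_1|x,\pi(h)).
\end{equation}
Backward induction, using \eqref{bayes}, shows that
\begin{equation}\label{center}
|g_h|\le1\quad\text{and}\quad\nu_h(g_h)=0\qquad\text{for all }|h|\le N.
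\end{equation}
This includes the words that have probability zero under $P_\nu$.

Write $\X_h=\X_y$ when $h$ ends in $y$, and $\X_\emptyset=\X_{y_0}$. Then $\nu_h$ is carried by $\X_h$. The \emph{coupling at $h$} is the pair process of Section~\ref{s:plans} for the plan $\pi(h\,\cdot)$, started in $\X_h\times\X_h$. With $\ell=N-|h|$, equation \eqref{back} shows that
\[
M_j=g_{hH_j}(X_j),\qquad M'_j=g_{hH_j'}(X_j'),\qquad 0\le j\le\ell,
\]
are both $(\mathcal G_j)$-martingales. On $\{\zeta>\ell\}$ the two copies use the same terminal function, so
\begin{equation}\label{term}
E\big[|M_\ell-M'_\ell|;\ \zeta>\ell\big]\le\min\{1,A\theta^\ell\}.
\end{equation}

\begin{lemma}\label{l:var}
For all $|h|\le N$, we have $\nu_h(g_h^2)\le2\rho^{2(N-|h|)}$.
\end{lemma}

\begin{proof}
The functions indexed by extensions of $h$ form a family of the same kind, with initial measure $\nu_h$. So it suffices to treat the empty word. Let $V_n=E_\nu[g_{H_n}(X_n)^2]$ and $a_n=V_n-V_{n-1}$. Then $a_n\ge0$ is the mean square of the $n$th increment of the martingale $g_{H_n}(X_n)$. With $w=e^{-1/m}$, put
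\[
R_n=w^{N-n}+\sum_{j=1}^{N-n}w^ja_{n+j}.
\]
We first prove the following Poincar\'e inequality with memory:
\begin{equation}\label{poinc}
V_n\le\frac{12}{p}R_n,\qquad 0\le n\le N.
\end{equation}

Let $\ell=N-n$. If $\ell<m$, then $V_n\le1\le e\,w^\ell$, and \eqref{poinc} holds. Suppose $\ell\ge m$. Take $|h|=n$ and $x,x'\in\X_h$, and run the coupling at $h$ from $(x,x')$. Put
\[
G_j=M_j-M_j',\qquad s_j=P(\zeta>\ell\,|\,\mathcal G_j),
\]
and denote increments by $\Delta G_j$ and $\Delta s_j$. Both sequences are martingales, and $s_0\ge p$. Orthogonality of increments gives
\begin{equation}\label{cov}
s_0G_0=E[G_\ell;\ \zeta>\ell]-\sum_{j=1}^{\ell}E[\Delta G_j\,\Delta s_j].
\end{equation}

We have $\sum_{j\le\ell}E(\Delta s_j)^2=s_0(1-s_0)\le s_0$. For $i<\ell$, the variable $s_i$ is the best $\mathcal G_i$-measurable approximation of $s_\ell=1_{\{\zeta>\ell\}}$ in mean square. Thus
\[
\sum_{j=i+1}^{\ell}E(\Delta s_j)^2=E(s_\ell-s_i)^2\le E\big(s_\ell-1_{\{\zeta>i\}}\big)^2=P(i<\zeta\le\ell)\le A\theta^i.
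\]
Group the indices into blocks $km<j\le(k+1)m$, and use \eqref{tail} for $k\ge1$. This gives
\[
\sum_{j=1}^\ell w^{-j}E(\Delta s_j)^2\le s_0\sum_{k\ge0}e^{k+1}e^{-4k}\le3s_0.
\]
Apply the Cauchy--Schwarz inequality in \eqref{cov}, together with \eqref{term} and \eqref{tail}, to obtain
\[
|G_0|\le e^{-4\ell/m}+\Big(\frac3p\sum_{j=1}^\ell w^jE(\Delta G_j)^2\Big)^{1/2}.
\]
Squaring,
\[
\big(g_h(x)-g_h(x')\big)^2\le2w^\ell+\frac{12}p\sum_{j=1}^\ell w^j\big(E(\Delta M_j)^2+E(\Delta M'_j)^2\big).
\]
Integrate $(x,x')$ against $\nu_h\otimes\nu_h$, and then average over $h$ with the law of $H_n$ under $P_\nu$. By \eqref{center}, the left side becomes $2V_n$. Each copy has the law of the original system, so each of the two mean squares becomes $a_{n+j}$. This proves \eqref{poinc}.

For $n<N$ we have $R_n=w(a_{n+1}+R_{n+1})$. Let $\Phi_n=V_n+R_n$, so that $\Phi_n\le13R_n/p$ by \eqref{poinc}. Then
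\[
\Phi_{n+1}-\Phi_n=(w^{-1}-1)R_n\ge\frac{R_n}{m}\ge\frac{p}{13m}\Phi_n.
\]
Since $\Phi_N\le2$ and $\log(1+t)\ge t/(1+t)$, we conclude that
\[
V_0\le\Phi_0\le2\Big(1+\frac p{13m}\Big)^{-N}\le2e^{-pN/(14m)}=2\rho^{2N}.\qedhere
\]
\end{proof}

Lemma~\ref{l:var} says nothing about $g_h$ on sets that are null for $\nu_h$, and the true belief may be carried by such a set. A second use of the coupling controls every point.

\begin{lemma}\label{l:sup}
For all $|h|\le N$ and $x\in\X_h$, we have $|g_h(x)|\le(4/p)\rho^{N-|h|}$.
\end{lemma}

\begin{proof}
Let $b$ be the least constant such that $|g_h|\le b\rho^{N-|h|}$ on $\X_h$ for all $|h|\le N$. It is finite by \eqref{center}. Fix $h$ and $x\in\X_h$, let $\ell=N-|h|$, and run the coupling at $h$ with $X_0=x$ and $X_0'\sim\nu_h$. Since $EM_0'=0$, optional stopping at $\min\{\zeta,\ell\}$ gives
\begin{equation}\label{three}
g_h(x)=E[M_\ell-M_\ell';\ \zeta>\ell]+E[M_\zeta;\ \zeta\le\ell]-E[M'_\zeta;\ \zeta\le\ell].
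\end{equation}
We bound the absolute values of the three terms, using $\rho^{-m}=e^{p/28}\le e^{1/28}$.

By \eqref{term}, the first is at most $1\le e^{1/28}\rho^\ell$ if $\ell\le m$. By \eqref{tail}, it is at most $\rho^\ell$ if $\ell>m$. In both cases it is at most $1.1\rho^\ell$.

For the second, $X_\zeta\in\X_{Y_\zeta}$ almost surely on $\{\zeta\le\ell\}$, so $|M_\zeta|\le b\rho^{\ell-\zeta}$ there. Assumption~\ref{a:couple}(ii),(iii) and \eqref{tail} give
\[
E[\rho^{-\zeta};\ \zeta<\infty]\le(1-p)e^{p/28}+p\sum_{k\ge1}e^{(k+1)/28-4k}\le1-p+0.04p+0.03p.
\]
So the second term is at most $(1-3p/4)\,b\rho^\ell$.

For the third, the primed copy is the original system started from $\nu_h$. Hence Lemma~\ref{l:var} gives $E(M_j')^2\le2\rho^{2(\ell-j)}$. For $k\ge0$ let $j_k=\min\{(k+1)m,\ell\}$ and $\Omega_k=\{km<\zeta\le j_k\}$. Then $P(\Omega_k)\le e^{-4k}$. By optional stopping and Cauchy--Schwarz,
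\[
\big|E[M_\zeta';\Omega_k]\big|=\big|E[M'_{j_k};\Omega_k]\big|\le\sqrt2\,e^{-2k}e^{(k+1)/28}\rho^\ell.
\]
The sum over $k$ is at most $1.8\rho^\ell$.

Taking the supremum over $h$ and $x$ in \eqref{three} gives $b\le3+(1-3p/4)b$. Hence $b\le4/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:filter}]
For each word $h$ of length $N$, choose a Borel $1$-Lipschitz function $f_h$ and put $g_h=f_h-\nu_h(f_h)$. By \eqref{back} and Lemma~\ref{l:sup},
\[
\sum_hP_\mu(H_N=h)\big(\mu_h(f_h)-\nu_h(f_h)\big)=E_\mu[g_{H_N}(X_N)]=\mu(g_\emptyset)\le\frac4p\rho^N.
\]
Take the supremum over the finitely many functions $f_h$, and undo the rescaling. To bound $\bar L^N_t$, condition on $I_t$ and apply this estimate with $\mu=z_t$ and $\nu=B(z^*,Y_t)$.
\end{proof}

\subsection{Explicit conditions on the kernel and the channel}

Let $\omega(x,x')=\sum_y\min\{Q(y|x),Q(y|x')\}$, so that $\delta(Q)=\inf\omega$. Suppose $\delta(Q)>0$, and let $\bar\T(\cdot|x,x',u)$ be a Borel coupling of $\T(\cdot|x,u)$ and $\T(\cdot|x',u)$. Given a plan, the \emph{auxiliary chain} moves the pair of states by $\bar\T$. It then draws one common observation with probabilities $\min\{Q(y|X_n),Q(y|X_n')\}/\omega(X_n,X_n')$ and passes it to the plan. We denote its expectation by $\tilde E$, and write $d_n=d(X_n,X'_n)$ and $\omega_n=\omega(X_n,X_n')$.

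\begin{lemma}\label{l:aux}
Suppose $\delta(Q)>0$. Suppose also that, for all states, actions, plans and $n$,
\[
\int(1-\omega)\,d\bar\T(\cdot|x,x',u)\le K_2\,d(x,x'),\qquad \tilde Ed_n\le A_0D\theta^n,
\]
where $\theta<1$. Put $\Lambda=K_2A_0D/(1-\theta)$. Then Assumption~\ref{a:couple} holds with $A=\max\{1,A_0,\Lambda\}$ and $p=(\delta(Q)/e)^\Lambda$. The displayed inequality of Assumption~\ref{a:lip} holds as well.
\end{lemma}

\begin{proof}
Couple the states by $\bar\T$ and then the observations maximally. On $\{\zeta>n\}$, the law of the first $n$ steps has density $\prod_{k=1}^n\omega_k\le1$ with respect to the auxiliary chain. This gives (i). Next, $P(\zeta=n+1)\le K_2E[d_n;\zeta>n]$. Summing gives (ii), and the case $n=0$ gives the inequality of Assumption~\ref{a:lip}.

For (iii), the inequality $\omega\log(1/\omega)\le1-\omega$ implies $-\log\omega\le(1-\omega)\log(e/\delta(Q))$. Since $\sum_{k\ge1}\tilde E(1-\omega_k)\le\Lambda$, Jensen's inequality yields
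\[
P(\zeta=\infty)=\tilde E\prod_{k\ge1}\omega_k\ge\exp\Big(\sum_{k\ge1}\tilde E\log\omega_k\Big)\ge(\delta(Q)/e)^\Lambda.\qedhere
\]
\end{proof}

\begin{corollary}\label{c:suff}
Assumptions~\ref{a:couple} and~\ref{a:lip} hold in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The metric is complete and separable, the cost is $K_1$-Lipschitz, $\delta(Q)>0$, and for some $\theta<1$ and $K_2<\infty$,
\begin{gather*}
W_1\big(\T(\cdot|x,u),\T(\cdot|x',u)\big)\le\theta\,d(x,x'),\\
\tfrac12\|Q(\cdot|x)-Q(\cdot|x')\|_{TV}\le K_2\,d(x,x').
\end{gather*}
With $\Lambda=K_2D/(1-\theta)$, one can take $A=\max\{1,\Lambda\}$ and $p=(\delta(Q)/e)^\Lambda$.
\item The number $\delta_*=\min_u\delta(\T_u)$ is positive and the metric is discrete. For any channel and any bounded cost, one can take $A=D=K_2=1$, $K_1=2\|c\|_\infty$, $\theta=1-\delta_*$ and $p=\delta_*$.
\end{enumerate}
\end{corollary}

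\begin{proof}
(a) On a bounded Polish space, $W_1$ is the minimal expected distance over couplings, and optimal couplings can be selected measurably \cite[Theorem 5.10, Corollary 5.22]{Vi}. For such a selection $\bar\T$, Lemma~\ref{l:aux} applies with $A_0=1$.

(b) Couple the states maximally, and give equal states equal observations. Each step before $\zeta$ makes the states equal with probability at least $\delta_*$, and the copies then agree forever. This gives (iii). It also gives $P(X_n\ne X_n',\zeta>n)\le(1-\delta_*)^n$, and this probability bounds the left sides of (i) and (ii).
\end{proof}

\begin{remark}
Part (b) contains both cases in which \cite{DKY} obtains decay. If $\alpha D(2-\delta(Q))<2$, then $\delta_*\ge1-\alpha D/2>0$. If $\varepsilon\lambda\le\T(\cdot|x,u)\le\lambda/\varepsilon$ for a measure $\lambda$ and all $x$, then $\delta(\T_u)\ge\varepsilon^2$. In these cases the numerical rates of \cite{DKY} can be faster than $\rho$, and Lemma~\ref{l:transfer} accepts whichever estimate is smaller. We do not extend the sample path-wise bounds of \cite{DKY}.
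\end{remark}

\begin{remark}
The condition $\delta(Q)>0$ cannot be dropped from (a), as a standard form of Kaijser's example \cite{Ka} shows. Let $\xi_t$ be independent fair bits, $X_t=(\xi_t,\xi_{t-1})$ and $Y_t=\xi_t\oplus\xi_{t-1}$. Under the Hamming metric with weights $1$ and $\frac12$, the kernel contracts with $\theta=\frac12$. The filters started from $(0,0)$ and $(1,1)$ remain complementary point masses forever.
\end{remark}

\subsection{A necessary and sufficient condition}

We now require contraction only for pairs at less than the maximal distance, as in the weak Harris theorem of \cite{HMS}.

\begin{assumption}\label{a:local}
The space $(\X,d)$ is compact and $Q(y|x)\ge q>0$. There are $\theta_0\in[0,1)$, $K_2<\infty$ and a coupling $\bar\T$ such that, for all $u$ and whenever $d(x,x')<D$,
\[
\int d\;d\bar\T(\cdot|x,x',u)\le\theta_0\,d(x,x'),\qquad\int(1-\omega)\,d\bar\T(\cdot|x,x',u)\le K_2\,d(x,x').
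\]
\end{assumption}

Every compact model with a positive channel and \eqref{tvlip}, for any $\alpha>0$, satisfies this assumption after a change of metric. Replace $d$ by $\min\{d,1/\alpha\}$, take $D=1/\alpha$, and use the maximal coupling. Then $\theta_0=\frac12$ and $K_2=\alpha/2$ work. The new $W_1$ is within constant factors of the old one.

\begin{theorem}\label{t:iff}
Under Assumption~\ref{a:local}, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\bar L^N\to0$.
\item For some $k\ge1$,
\[
\sup_{x,x',u_1,\dots,u_k}W_1(\delta_x\T_{u_1}\cdots\T_{u_k},\ \delta_{x'}\T_{u_1}\cdots\T_{u_k})<D.
\]
\item Assumption~\ref{a:couple} holds.
\item $\bar L^N\to0$ exponentially.
\end{enumerate}
\end{theorem}

Condition (b) involves neither the channel nor feedback.

\begin{proof}
Theorem~\ref{t:filter} gives (c)$\Rightarrow$(d), and (d)$\Rightarrow$(a) is immediate.

(a)$\Rightarrow$(b). Choose $k\ge1$ with $\bar L^k<D$. Fix the actions, and let $\mu=\delta_x$ and $\nu=\delta_{x'}$. Conditioning on $Y_0$ leaves point masses unchanged, so $E_\mu W_1(\mu_{H_k},\nu_{H_k})\le\bar L^k$. Also $P_\nu(H_k=h)\ge q^kP_\mu(H_k=h)$. For a $1$-Lipschitz function $f$, shifted to take values in $[0,D]$, it follows that
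\[
E_\mu f(X_k)-E_\nu f(X_k)\le E_\mu\big[\mu_{H_k}(f)-q^k\nu_{H_k}(f)\big]\le q^k\bar L^k+(1-q^k)D<D.
\]

(b)$\Rightarrow$(c). Write the supremum in (b) as $D-4\varepsilon$. Partition $\X$ into $n_1$ Borel cells of diameter at most $\varepsilon$. By Markov's inequality, an optimal coupling of the two laws in (b) gives mass at least $\varepsilon/D$ to $\{d\le D-3\varepsilon\}$. Some pair of cells carries at least $\varepsilon/(Dn_1^2)$ of this mass, and $d\le D-\varepsilon$ on that pair of cells. Hence the product of the two laws gives $\{d<D\}$ mass at least $\eta=(\varepsilon/(Dn_1^2))^2$.

Redefine $\bar\T$ to be the product coupling where $d=D$, and increase $K_2$ to at least $1/D$. The first inequality of Lemma~\ref{l:aux} then holds for all pairs. In the auxiliary chain, $d_n$ is a supermartingale. Let $\sigma=\inf\{n\ge0:d_n<D\}$.

Whatever the states are, each common observation equals a fixed symbol $y^0$ with probability at least $q$. So the law of the first $k$ state transitions dominates $q^k$ times the law of the $\bar\T$-chain driven by one fixed action sequence, namely the one that the plan selects along $y^0y^0\cdots$. That chain moves its components independently until $\sigma$. Thus $\sigma\le k$ with probability at least $q^k\eta$ in the auxiliary chain.

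If $d_0=D$, contraction at time $\sigma$ now gives
\[
\tilde Ed_{k+1}\le\theta_1d_0,\qquad\theta_1=1-(1-\theta_0)q^k\eta\in(0,1).
\]
If $d_0<D$, the same bound holds because $\theta_0\le\theta_1$. Iterating, $\tilde Ed_n\le D\theta_1^{\lfloor n/(k+1)\rfloor}$ for every plan, and Lemma~\ref{l:aux} gives (c).
\end{proof}

\section{Examples and a Lower Bound}

\subsection{Uncountable state space: singular transitions}

\begin{example}\label{e:ar}
Let $\X=[0,1]$, $\Y=\{0,1\}$, $\theta\in(0,1)$ and $q\in(0,\frac12)$. Let
\[
X_{t+1}=\theta X_t+(1-\theta)\xi_t,\qquad Q(1|x)=q+(1-2q)x,
\]
where $\xi_t$ is a Bernoulli variable whose parameter depends on $U_t$. Corollary~\ref{c:suff}(a) applies with $K_2=1-2q$ and $\delta(Q)=2q$. By Theorem~\ref{t:horizon}, the loss is $O(\rho^N/(1-\beta))$ for every Lipschitz cost.

The $n$-step laws from $x$ and $x'$ have disjoint finite supports for all but finitely many $x'$. So \eqref{tvlip} fails for every $\alpha$, and every product of the kernels has Dobrushin coefficient zero. If $z_0^-$ is a point mass and $z^*$ is Lebesgue measure, then $z_t$ is atomic and $\psi(I^N_t)$ has a density. The total variation stability terms of \cite{KY22,KY23} then equal $2$ for every $N$.
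\end{example}

\subsection{Noise with infinite memory}

\begin{example}\label{e:noise}
Consider the model of \cite{LK} with an observed state $S_{t+1}=f(S_t,U_t,\xi_t)$ in a finite set, a cost $c(S_t,U_t)$, and noise in a countable set. The law of $\xi_t$ depends on the entire past $(\xi_{t-1},\xi_{t-2},\dots)$. Let $v_k$ be half the supremum of the total variation distance between two such laws whose pasts agree in the latest $k$ values. Assume only
\[
v_0<1,\qquad v_k\le C_0r^k\quad\text{for some }r\in(0,1).
\]
This is weaker than \cite[Assumption II.1]{LK}, under which the loss obtained there is $e^{-\Omega(\sqrt N)}$. (That paper also allows general Borel spaces.) We show that the loss is $e^{-\Omega(N)}$.

Take $X_t=(S_t,\xi_{t-1},\xi_{t-2},\dots)$ and $Y_t=S_t$. Let $d=1$ if the first coordinates differ. Otherwise let $d=r^k$, where $k$ is the number of consecutive latest noise values that agree. Assumption~\ref{a:lip} holds with $D=1$ and $K_2=C_0$.

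Couple the noise maximally, as in \cite{BFG}. Call a step a \emph{discrepancy} if the two noise values differ, and count time $0$ as a discrepancy. If finite, $\zeta$ is a discrepancy. After a discrepancy before $\zeta$, let $G$ be the waiting time until the next one. Conditionally on the past,
\[
P(G=\infty)\ge p:=\prod_{k\ge0}(1-v_k)>0,\qquad P(G=j)\le v_{j-1}.
\]
This gives Assumption~\ref{a:couple}(iii). For $\theta\in(r,1)$ close enough to $1$,
\[
E[\theta^{-G};\ G<\infty]\le1-p+\sum_{j\ge1}(\theta^{-j}-1)v_{j-1}\le1-p/2.
\]
Let $e_j$ be the probability that $j$ is a discrepancy and $j\le\zeta$. Summing over successive discrepancies gives $\sum_j\theta^{-j}e_j\le2/p$. The left sides of (i) and (ii) are at most $\sum_{j\le n}e_jr^{n-j}$ and $\sum_{j>n}e_j$, respectively. Both conditions therefore hold with $A=2/p$, and Theorem~\ref{t:main} applies.
\end{example}

\subsection{A lower bound for all window policies}

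A window contains past actions, so a policy could use its actions as memory. The following construction makes this useless.

\begin{theorem}\label{t:lower}
Let $\theta\in[\frac12,1)$, $p\in(0,\frac12]$ and $\lambda=p(1-\theta)$. There is a finite POMDP satisfying Assumptions~\ref{a:couple} and~\ref{a:lip} with these $\theta,p$, with $A=2$ and with $D=K_1=K_2=1$, that has the following property. If an optimal policy acts in the first $N$ steps, then every policy $\gamma$ of the form $U_t=\gamma_t(I_t^N)$, $t\ge N$, satisfies
\begin{equation}\label{low1}
\mathcal E(\gamma)\ge\frac{\beta^2\lambda(1-2\lambda)^N}{4(1-\beta)}.
\end{equation}
If $(N+3)(1-\beta)\le\frac12$, it also satisfies
\begin{equation}\label{low2}
\mathcal E(\gamma)\ge\min\Big\{\frac1{4(1-\beta)},\ \frac{\lambda^2(1-2\lambda)^N}{16(N+3)(1-\beta)^2}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
There is an observed absorbing trap with cost $1$. All other states have cost $0$. They are pairs $(s,y)$ of a hidden bit $s$ and an observed label $y\in\{0,1,?,\mathsf r_s\}$. A \emph{reset} draws a fair bit $s'$ and moves to $(s',\mathsf r_{s'})$. The initial state is drawn by a reset, the metric is discrete, and $\U=\{0,1\}$.
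\begin{itemize}
\item From $(s,y)$ with $y\ne{?}$, action $1$ leads to the trap. Action $0$ leads to a reset with probability $\lambda$ and to the \emph{query} $(s,?)$ with probability $\lambda$. Otherwise it makes a \emph{quiet} move to $(s,\xi)$, where $\xi$ is a fair bit.
\item From $(s,?)$, action $s$ leads to a reset. Action $1-s$ leads to a reset or to the trap, each with probability $\frac12$.
\end{itemize}
A controller that remembers the last reset label avoids the trap, so $J^*_\beta=0$.

We verify the assumptions. Equal states move together. Distinct states with the same label have the form $(0,y)$ and $(1,y)$. If $y\ne{?}$, action $1$ traps both. Under action $0$, let them reset together with probability $\lambda$ and enter the query together with probability $\lambda$. Let them make quiet moves with equal labels with probability $\theta$, and with opposite labels with probability $1-\theta-2\lambda\ge0$. If $y={?}$, they reset together with probability $\frac12$, and otherwise their observations differ. Hence
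\[
P(X_n\ne X_n',\ \zeta>n)\le\theta^n+\lambda\theta^{n-1}\le2\theta^n,\qquad
P(\zeta=\infty)\ge\min\Big\{\frac{\lambda}{1-\theta},\frac12\Big\}=p.
\]
This gives Assumption~\ref{a:couple}. Assumption~\ref{a:lip} is immediate.

Now suppose a reset is followed by random draws that prescribe $N$ quiet moves and then a query. These draws have probability $\lambda(1-2\lambda)^N$. Fix the quiet labels and compare the two values of the reset bit. If the policy reaches the query for both values, then it has played only action $0$, and its two windows at the query coincide. It therefore answers incorrectly for one value. Otherwise it is already trapped for one value. So the system is trapped within $N+2$ steps of the reset with probability at least $\lambda(1-2\lambda)^N/4$. Applied to the reset at time $0$, this proves \eqref{low1}.

From any state and under any action, the next step is a reset or ends in the trap with probability at least $\lambda$. So each block of $k=N+3$ steps after time $N$ ends in the trap with conditional probability at least $\varepsilon=\lambda^2(1-2\lambda)^N/4$. Comparison with a geometric number of blocks gives
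\[
(1-\beta)\,\mathcal E(\gamma)\ge\frac{\varepsilon\beta^k}{1-(1-\varepsilon)\beta^k}\ge\frac{\varepsilon/2}{\varepsilon+k(1-\beta)},
\]
where we used $\beta^k\ge1-k(1-\beta)\ge\frac12$. This implies \eqref{low2}.
\end{proof}

Consider the shortest window that guarantees loss at most $\eta$ for all models with these constants. As $\eta\to0$, Theorems~\ref{t:main} and~\ref{t:lower} place its length between universal multiples of
\[
\frac{\log(1/\eta)}{p(1-\theta)}\qquad\text{and}\qquad\frac{\log(2/p)\,\log(1/\eta)}{p(1-\theta)}.
\]
Inequality \eqref{low2} shows that the loss can grow like $(1-\beta)^{-2}$ until it reaches the trivial order $(1-\beta)^{-1}$. In particular, no bound of the form in Theorem~\ref{t:horizon}(a) holds under Assumptions~\ref{a:couple} and~\ref{a:lip} alone.

\section{Implications on Learning}

The learning theorem used in \cite{DKY,KY23} requires the hidden chain to be positive Harris recurrent under exploration. This fails in Example~\ref{e:ar}, where two initial states can have disjoint sets of reachable states. The finite model can still be learned from one trajectory of observations, actions and incurred costs. The \emph{empirical model} assigns to each pair $(I,u)$ its observed mean cost and its observed frequencies of the next observation.

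\begin{proposition}
Assume the conditions of Corollary~\ref{c:suff}(a) and $Q\ge q>0$. Choose actions independently and uniformly. Then the hidden chain has a unique invariant law $z^*$. Almost surely, from some time on, every optimal selector of the empirical model minimizes \eqref{bell} for this $z^*$, and so satisfies Theorem~\ref{t:horizon}(a).
\end{proposition}

\begin{proof}
The kernel $\T_e=|\U|^{-1}\sum_u\T_u$ is a $\theta$-contraction for the complete metric $W_1$. It has a unique invariant law $z^*$, and $W_1(\mu\T_e^k,z^*)\le D\theta^k$ for all $\mu$.

Fix $(I,u,y)$. Let $Z_t$ be $1_{\{I^N_{t+N}=I,\,U_{t+N}=u\}}$ multiplied by one of $1$, $1_{\{Y_{t+N+1}=y\}}$ or $c(X_{t+N},u)$. The conditional mean of $Z_t$, given $X_t$ and everything before time $t$, is $f(X_t)$ for a function $f$. This function is Lipschitz, because multiplication by $Q(y'|\cdot)$ and integration against $\T_{u'}$ preserve bounded Lipschitz functions.

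It follows that $EZ_t\to z^*(f)$, and that $\operatorname{Cov}(Z_t,Z_{t+k})$ decays geometrically in $k$, uniformly in $t$. The average of the first $n$ terms thus has variance $O(1/n)$. Chebyshev's inequality and the Borel--Cantelli lemma give almost sure convergence to $z^*(f)$ along the squares. Boundedness extends this to all $n$.

The limiting frequency of $(I,u)$ is positive because $Q\ge q$. By Bayes' rule, the empirical ratios converge to $P(y|\psi(I),u)$ and $\tilde c(\psi(I),u)$. The optimal action values of a finite discounted model are continuous in its costs and transition probabilities. So every action that is not minimizing in \eqref{bell} is eventually rejected.
\end{proof}

\section{Conclusion}

Exponential near optimality of window policies does not require the transition laws to overlap. It is enough that two copies of the system can approach each other exponentially fast while producing the same observations. The resulting window length is optimal up to a logarithmic factor, and for positive channels the bound on the loss per stage is independent of the discount factor. We have not determined whether the factor $\log(1/p)$ in \eqref{rho} is needed, and we have not treated unbounded metrics.

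\begin{thebibliography}{99}

\bibitem{BFG} X.~Bressaud, R.~Fern\'andez and A.~Galves. Decay of correlations for non H\"olderian dynamics. A coupling approach. \emph{Electronic Journal of Probability}, 4, 1999.

\bibitem{DKYavg} Y.~E. Demirci, A.~D. Kara and S.~Y\"uksel. Average cost optimality of partially observed MDPs: Contraction of non-linear filters, optimal solutions and approximations. arXiv:2312.14111.

\bibitem{DKY} Y.~E. Demirci, A.~D. Kara and S.~Y\"uksel. Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning. arXiv:2409.04351.

\bibitem{GMR} N.~Golowich, A.~Moitra and D.~Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

\bibitem{HMS} M.~Hairer, J.~C. Mattingly and M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probability Theory and Related Fields}, 149:223--259, 2011.

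\bibitem{HZ} J.~Huang, Z.~Zhang, A.~Velasquez, N.~D. Bastian and J.~Liu. Finite-time convergence and regret guarantees for neural reinforcement learning in POMDPs. arXiv:2611.07069.

\bibitem{JK} P.~Jordan and M.~Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024.

\bibitem{Ka} T.~Kaijser. A limit theorem for partially observed Markov chains. \emph{Annals of Probability}, 3:677--696, 1975.

\bibitem{KY22} A.~D. Kara and S.~Y\"uksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{Journal of Machine Learning Research}, 23(11):1--46, 2022.

\bibitem{KY23} A.~D. Kara and S.~Y\"uksel. Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. \emph{Mathematics of Operations Research}, 48(4):2066--2093, 2023.

\bibitem{KM} J.~W. Kim and P.~G. Mehta. Variance decay property for filter stability. arXiv:2305.12850.

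\bibitem{KMM} J.~W. Kim, P.~G. Mehta and S.~Meyn. The conditional Poincar\'e inequality for filter stability. arXiv:2103.14631.

\bibitem{LGO} F.~Le Gland and N.~Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Annals of Applied Probability}, 14(1):144--187, 2004.

\bibitem{LK} R.~H. Leon and A.~D. Kara. Discrete-time stochastic control beyond i.i.d.\ noise. arXiv:2611.14088.

\bibitem{MY} C.~McDonald and S.~Y\"uksel. Exponential filter stability via Dobrushin's coefficient. arXiv:1910.08463.

\bibitem{Me} P.~G. Mehta. Duality theory for filter stability in hidden Markov models. arXiv:2610.15085.

\bibitem{Pi} M.~Piraino. Projections of Gibbs states for H\"older potentials. arXiv:1709.07561.

\bibitem{TvH} X.~T. Tong and R.~van Handel. Conditional ergodicity in infinite dimension. arXiv:1208.3182.

\bibitem{Vi} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

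\bibitem{Wh} N.~Whiteley. Dimension-free Wasserstein contraction of nonlinear filters. arXiv:1708.01582.

\end{thebibliography}

\end{document}
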